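# Exact Stationarity Detection from the Output of Hidden Markov Models of Finite Order

Claude

*Autonomous unpublished manuscript*

Let $Y=\{Y_n\}$ be the finite-valued output of a Markov chain whose transition law, initial state and path are all hidden. We ask when a single run of $Y$ can be stopped so that the remaining output is exactly stationary. The models considered are ergodic and of finite order $s$: the output laws from the various initial states span an $s$-dimensional space. This covers all irreducible hidden Markov models with finitely many states.

The main result is that exact detection is possible if one knows $s$ and a lower bound $\gamma>0$ on the $s$th singular value of the stationary joint distribution of two adjacent output windows. No regeneration need be observable, and no mixing bound need be known. The expected run length is polynomial in $1/\gamma$ and, up to an iterated logarithm, linear in the lengths of the window and the true transient. If the hidden chain has exactly $s$ states, it too is stopped in equilibrium.

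The negative results show that conditions of this kind are needed. For a finite model with positive probabilities and at least two symbols, a rule valid in a neighborhood exists if and only if the matrix above, for long windows, has rank equal to the number of states. The bound $\gamma$ cannot be dropped, even for two-state chains of known mixing rate.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Markov processes; I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Bernoulli factory, Hankel matrix, hidden Markov model, initial transient, perfect simulation

## 1. INTRODUCTION

A steady-state simulation starts from a state chosen for convenience, and the analyst must decide how much of the run to throw away. Asmussen, Glynn and Thorisson [3] asked when one rule, using only simulated values, can remove the initial bias exactly throughout a class of models. They showed that this is impossible for the class of all positive recurrent countable chains. They also showed that it is possible for irreducible chains with a given finite number of states, and for several classes of regenerative processes.

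Faster algorithms for finite chains were found by Lovász and Winkler [17] and Propp and Wilson [20]; see also Aldous [1]. The regenerative case led to the Bernoulli factory [14, 18] and to exact samplers built on it [4, 15].

All these exact algorithms recognize either the state of the chain or its regeneration epochs, and so can cut the run into independent pieces. The warm-up rules used in practice, such as those of [5, 21], have less to go on. They see an output series, which is usually not Markovian and need not reveal a single regeneration. The same is true of a rule that watches a physical system through a noisy instrument. We know of no earlier exact stationarity detection rule for an unknown model in this setting.

Two difficulties arise. First, the bias depends on the initial state, which in general cannot be estimated consistently however long the run. Second, removing a bias exactly calls for independent repetitions of an experiment, and the run offers none.

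We overcome both for models of finite order. Section 2 introduces the *visibility* of a model, a singular value of the joint distribution of two adjacent output windows. It also gives negative results, which show that knowledge of the mixing rate is of no help by itself. Theorem 3.1 then states that the order and a lower bound on the visibility suffice for exact detection, with no knowledge of the mixing rate. Together these results determine which positive finite models admit a rule that is valid in a neighborhood (Corollary 3.1).

The central construction, in Section 3, is a rule that erases the past exactly. With high probability it runs an approximate rule. Otherwise it makes a correction, and it obtains the independent experiments needed for the correction by calling itself. Section 4 passes from this rule to exact stationarity, and Section 5 supplies the approximate rule. Sections 6 and 7 contain discussion and examples. Proofs are collected in the Appendix.

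Several ingredients are borrowed. The description of a hidden Markov model by a Hankel matrix and its inverse goes back to Gilbert [6] and is the basis of [9, 13]. Making an approximate sampler exact by a rare correction appears in Göbel et al. [8]. Recursive corrections appear in Anand and Jerrum [2] and Liu et al. [16], and the method of justifying a recursive sampler by truncation is described in Huber [12]. In those works the model is known and independent trials are available. We also use Huber's linear Bernoulli factory [11], and the device of estimating a series without bias through a random index [7, 18].

Cost is measured in transitions of the chain, and exact real arithmetic is assumed. The constants are very large, so the algorithms show what is possible and are not yet practical.

## 2. DETECTION FROM THE OUTPUT: DEFINITIONS AND BASIC THEORY

A *model* consists of a measurable space $S$, a finite alphabet $A$, and substochastic kernels $M_a$, $a\in A$. Their sum $K$ is a Markov kernel with a stationary distribution $\pi$. The hidden chain $X$ and the output $Y$ evolve by
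$$\mathbb P(X_{n+1}\in dy,\ Y_{n+1}=a\mid\text{past})=M_a(X_n,dy).$$
For a word $w=w_1\cdots w_n$ write $M_w=M_{w_1}\cdots M_{w_n}$, so that $M_w1(x)=\mathbb P_x(Y_1\cdots Y_n=w)$.

Let $V$ be the linear span of the functions $M_w1$. It contains $1$ and is invariant under every $M_a$. Its dimension $s$ is the *order* of the model, and we assume throughout that $s<\infty$. If $S$ is finite then $s\le |S|$, with equality exactly when $V$ contains every function on $S$.

We give $V$ the supremum norm, and regard kernels as operators on $V$ and measures as functionals on $V$. All the resulting norms are written $\|\cdot\|$; for measures and kernels they are bounded by the total variation norms. **Equalities between measures or kernels are meant on $V$.** Thus two initial distributions are equal if and only if they give the same output law.

Put $\Pi=1\pi$. We measure the length of the transient by
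$$\tau=\sup_n\Big\|\sum_{t<n}(K^t-\Pi)\Big\|,$$
and our standing ergodicity assumption is $\tau<\infty$. It holds for every finite irreducible chain, periodic or not, and $\tau$ is at most four times the usual total variation mixing time. The kernel $U_n=n^{-1}\sum_{t<n}K^t$ of a uniformly distributed wait satisfies $\|U_n-\Pi\|\le\tau/n$.

A *rule* is a stopping time for $Y$ that may also use independent random numbers. Let $t(w)$ be the probability that, given the output $w$, it stops exactly at the end of $w$. The *kernel* of an a.s. finite rule $T$ is
$$G(x,\cdot)=\mathbb P_x(X_T\in\cdot)=\sum_wt(w)M_w(x,\cdot).$$
It maps $V$ into $V$, because a finite-dimensional function space is closed under pointwise limits. To *run* a rule in the course of an algorithm means to apply it to the subsequent output. The chain is never restarted.

The following terminology is adapted from [3]. Here we require stopping times.

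*Definition 2.1.* A rule that is a.s. finite from every initial state is a *stationarity detection time* if $G=\Pi$, and a *$\delta$-stationarity time* if $\|G-\Pi\|\le\delta$. A class of models with a common alphabet is a *uniformity class* if one rule is a stationarity detection time for all its members. It is a *weak uniformity class* if its members share a $\delta$-stationarity time for each $\delta>0$.

After a stationarity detection time $T$, the entire sequence $Y_{T+1},Y_{T+2},\dots$ has the stationary law, whatever the initial distribution. If $s=|S|$, then $X_T$ has distribution $\pi$ in the ordinary sense.

Fix $\ell\ge1$, and call a block of $\ell$ consecutive symbols a *window*. For a probability measure $\mu$ define the Hankel matrix
$$H_\mu(u,v)=\mu M_uM_v1,\qquad u,v\in A^\ell,$$
and put $H=H_\pi$. It factors through $V$ as $H_\mu=P_\mu O$, where
$$P_\mu f=(\mu M_uf)_u,\qquad Oy=\sum_vy_vM_v1 .$$
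Its rank is therefore at most $s$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the spectral norm, $\mathrm{sv}_s$ for the $s$th largest singular value, and $^+$ for the Moore–Penrose inverse.

*Definition 2.2.* The *visibility* of a model of order $s$ is $\mathrm{sv}_s(H)$. For $0<\gamma\le1$, let $\mathscr H(s,\ell,\gamma)$ be the class of all models with alphabet $A$, order $s$ and visibility at least $\gamma$.

The state space may vary within this class. Part (b) of the next result is the algebraic identity behind [6, 9, 13].

PROPOSITION 2.1. *Let $Pf=(\alpha_uf)_u$, where the $\alpha_u$ are nonnegative measures whose masses sum to one.*

*(a) We have $\|Oy\|\le|y|$, $|Pf|\le\|f\|$, and $|PFO|\le\|F\|$ for every operator $F$ on $V$. Also $|H_\mu-H|\le\|\mu-\pi\|$.*

*(b) If $PO$ has rank $s$, then $O(PO)^+P$ is the identity on $V$.*

We turn to the negative results. For an observed irreducible positive recurrent chain, a stationary time can always be found by inspecting the whole infinite path [3, Example 2.2]. For a hidden chain even this fails.

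THEOREM 2.1. *Let $S=A=\{-1,1\}$ and*
$$M_a(i,j)=\tfrac14\big(1+\tfrac14ai+\rho ij\big),\qquad 0<\rho<\tfrac12 .$$
*No a.s. finite function $T$ of the entire output and of independent random numbers makes $Y_{T+1},Y_{T+2},\dots$ follow the stationary law for all $\rho$ and both initial states.*

These models mix uniformly fast, but their visibility is zero. Positive visibility is not enough either, unless a lower bound is known.

THEOREM 2.2. *Let $S=A=\{-1,1\}$, $0<\lambda\le\frac12$, $0<\eta\le\lambda^2$, and*
$$M_a(i,j)=\frac{1+(1-\lambda)ij}{2}\cdot\frac{1+\eta aj}{2}.\tag{2.1}$$
*This model has order $2$, satisfies $K(i,\cdot)\ge\lambda\pi$, and has visibility $\gamma=(1-\lambda)\eta^2/2$ for $\ell=1$.*

*(a) Every stationarity detection time, even one designed for the given $\lambda$ and $\eta$, satisfies*
$$\max_i\mathbb E_iT\ge\frac{\log(1/\gamma)}{12\lambda}.$$

*(b) The models with $\lambda=\frac12$ and $0<\eta\le\frac14$ do not form a uniformity class.*

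Call a finite model *positive* if all $M_a(i,j)>0$. Neighborhoods of such a model are taken among the models with the same $S$ and $A$.

THEOREM 2.3. *Consider a positive model with $d$ states and $|A|\ge2$. If $H$ has rank less than $d$ for $\ell=d$, then no neighborhood of the model is a uniformity class. Such models form a Lebesgue null set.*

## 3. SIMULATION OF HIDDEN REGENERATION

The main theorem is as follows. Here and below, $C$ denotes an absolute constant.

THEOREM 3.1. *The class $\mathscr H(s,\ell,\gamma)$ is a uniformity class. It has a stationarity detection time $T$ such that, for every model in the class,*
$$\sup_x\mathbb E_xT\le(2/\gamma)^C\,(\tau+\ell)\,\log\log(\tau+16).$$

The rule does not know $\tau$, which is in general unbounded over the class.

COROLLARY 3.1. *A positive model with $d$ states and $|A|\ge2$ has a neighborhood that is a uniformity class if and only if $H$ has rank $d$ for $\ell=d$.*

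The construction has three steps. This section carries out the first, which turns an approximate rule into one whose terminal distribution does not depend on the initial state. We need two lemmas on unbiased estimators that obey sure bounds.

LEMMA 3.1. *Let $Z$ be a random element of a Euclidean space with $|Z|\le1$. Let $\mathcal C$ be a known closed convex set containing $0$ and $\mathbb EZ$, and let $0<\eta\le1$. From i.i.d. copies of $Z$ one can generate $Z'$ such that $\mathbb EZ'=\mathbb EZ$ and $\mathrm{dist}(Z',\mathcal C)\le\eta$ always. The expected number of copies used is at most $200\eta^{-3}$.*

LEMMA 3.2. *There is an absolute constant $C_0\ge1$ such that the following holds with $\kappa=C_0\gamma^{-14}$. Let $Z$ be a random matrix with $|Z|\le1$, and suppose the nonzero singular values of $\mathbb EZ$ are at least $\gamma/2$. From i.i.d. copies of $Z$ one can generate $\hat N$ such that $\mathbb E\hat N=(\mathbb EZ)^+$ and $|\hat N|_{\rm op}\le\kappa$ always. The expected number of copies used is at most $\kappa$.*

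In this section and the next, put
$$\delta=10^{-8}\kappa^{-5},\qquad p=\kappa^5(4\delta)^4,\qquad c=(1-p)/p.\tag{3.1}$$

THEOREM 3.2. *From any rule $\sigma$ one can construct a rule $R$, depending only on $\sigma$, $\ell$ and $\gamma$, with the following property. Suppose a model has visibility at least $\gamma$, and $\sigma$ is a $\delta$-stationarity time for it, with kernel $G$ and $L=\sup_x\mathbb E_x\sigma$. Then $R$ is a.s. finite and has kernel $1\nu$, where $\nu$ is a probability measure with $\|\nu-\pi\|\le\delta$. Moreover,*
$$\sup_x\mathbb E_xR\le5L+\ell .$$
*If $\pi G=\pi$, then $\nu=\pi$.*

The output following $R$ is thus independent of everything that happened before $R$ was started.

The measure $\nu$ will be a solution of
$$\nu=(1-p)\,\nu G^4+p\,\nu K^\ell.\tag{3.2}$$
Define
$$D=G-1\nu G,\qquad \Delta=P_\nu DO,\qquad N=H_\nu^+,\qquad \Gamma=(N\Delta)^4N.$$
The dependence on the initial state that survives four runs of $\sigma$ is $D^4$, and Proposition 2.1(b) will give
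$$D^4=O\,\Gamma P_\nu.\tag{3.3}$$
Each factor on the right can be realized by the observer. The factor $O$ corresponds to reading the first window, and $P_\nu$ to stopping just after a selected window. The matrix $\Gamma$ can be estimated.

For the estimation we use three experiments. Each reports the matrix with a one in position $(u,v)$ and zeros elsewhere.

- **E1.** Run $R$; read a window $u$; read a window $v$.
- **E2.** Run $R$; read $u$; run $\sigma$; read $v$.
- **E3.** Run $R$; read $u$; run $R$; run $\sigma$; read $v$.

Suppose for the moment that $R$ has kernel $1\nu$. Then successive experiments are independent, E1 has mean $H_\nu$, and E2 minus E3 has mean $\Delta$, where $|\Delta|\le2\delta$.

Lemma 3.2 applied to E1 gives an estimator $\hat N$ of $N$. Next apply Lemma 3.1 to half the difference of E2 and E3, with $\mathcal C$ the ball of radius $\delta$ and $\eta=\delta$, and double the result. This gives an estimator $\hat\Delta$ of $\Delta$ with $|\hat\Delta|\le4\delta$. Hence the product of independent copies
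$$\hat\Gamma=\hat N_0\hat\Delta_1\hat N_1\cdots\hat\Delta_4\hat N_4$$
has mean $\Gamma$, and its entries are bounded by $p$ in absolute value.

We now define $R$ recursively.

**Algorithm A.** (The rule $R$, which erases the past)

1. With probability $1-p$, run $\sigma$ four times in succession and stop; else go to 2.
2. Read a window $v$.
3. Generate $\hat\Gamma$ from fresh experiments.
4. Run $R$; read a window $u$.
5. With probability $\frac12\big(1-c\,\hat\Gamma(v,u)\big)$, stop; else return to 3.

The fourth power is what makes the recursion terminate. A correction needs of order $\delta^{-3}$ recursive calls, but it is made with probability of order $\delta^4$.

A deterministic $\sigma$ satisfies $\pi G=\pi$. When a mixing bound is known, Algorithm A therefore solves the problem by itself, and the order need not be known.

COROLLARY 3.2. *Fix $m$, $\lambda$, $\ell$ and $\gamma$. Consider the models of finite order and visibility at least $\gamma$ that satisfy $K^m(x,\cdot)\ge\lambda\varphi$ for all $x$ and some probability measure $\varphi$. They form a uniformity class, with*
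$$\sup_x\mathbb E_xT\le C\,\frac m\lambda\log\frac2\gamma+\ell .$$

By Theorem 2.2(a), this bound is sharp up to a constant factor for $m=\ell=1$, $\lambda\le\frac12$ and $\gamma\le\lambda^4/4$.

## 4. SIMULATION OF STATIONARY OUTPUT

Without a mixing bound, $\sigma$ must depend on the data, and then $\nu$ generally differs from $\pi$. The second step removes this difference.

THEOREM 4.1. *From any rule $\sigma$ one can construct a rule $T$, depending only on $\sigma$, $\ell$ and $\gamma$, that is a stationarity detection time for every model satisfying the hypotheses of Theorem 3.2. For such a model,*
$$\sup_x\mathbb E_xT\le(2/\gamma)^C(L+\ell).$$
*In particular, a weak uniformity class of models with visibility at least $\gamma$ is a uniformity class.*

A wait that is independent of the chain preserves $\pi$. Using $R$, we can learn a suitable length for such a wait and then erase the data from which it was learned. The comparison of a stopping rule with a uniform wait is in the spirit of [1].

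**Algorithm B.** (Generating a waiting time $t$)

1. Repeat $r=\lceil2/(\gamma\delta)\rceil$ times: run $R$, skip a window, run $\sigma$, and record the duration of this run of $\sigma$.
2. Let $m$ be the largest recorded duration, and let $n\leftarrow\lceil(m+1)/\delta\rceil$.
3. Generate $t$ uniformly on $\{0,\dots,n-1\}$.

Let $\bar G=\mathbb EK^t$. Define experiments E2′ and E3′ by first generating $t$, and then performing E2 or E3 with the displayed run of $\sigma$ replaced by a wait of $t$ steps. Put
$$\mu=\nu K^\ell,\qquad z=\mu\bar G-\mu,\qquad \bar D=\bar G-1\nu\bar G,\qquad\bar\Delta=P_\nu\bar DO .$$
Then E2′ minus E3′ has mean $\bar\Delta$, and the vector of column sums of E2′ minus E1 has mean $zO$.

The Appendix shows that both means have norm at most $10\delta$. Apply Lemma 3.1 to the half differences, with the ball of radius $5\delta$ and $\eta=5\delta$, and double the results. This gives unbiased estimators $\tilde\Delta$ of $\bar\Delta$ and $\tilde z$ of $zO$, each of norm at most $20\delta$.

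**Algorithm C.** (The stationarity detection time $T$)

1. Generate $J$ with $\mathbb P(J=k)=2^{-k-1}$, $k\ge0$.
2. From fresh experiments generate the row vector $\hat a=2^{J+1}\tilde z\hat N_0\tilde\Delta_1\hat N_1\cdots\tilde\Delta_J\hat N_J$.
3. Run $R$; read a window $u$.
4. With probability $\frac12(1+\hat a(u))$, stop; else return to 1.

Step 4 is well defined, since $|\hat a|\le(40\delta\kappa)^{J+1}\le1$.

## 5. WEAK UNIFORMITY CLASSES

The last step is to find an approximate rule that needs no mixing bound. In this section $\delta\in(0,1]$ is arbitrary.

THEOREM 5.1. *The class $\mathscr H(s,\ell,\gamma)$ has a common $\delta$-stationarity time $\sigma$ such that, for every model in the class,*
$$\sup_x\mathbb E_x\sigma\le\Big(\frac2{\gamma\delta}\Big)^C(\tau+\ell)\log\log(\tau+16).$$

Certificates of mixing from one path of an observed reversible chain were given in [10]. Our test uses only the output and has two parts. Adjacent windows must show all $s$ dimensions of the model, and windows separated by a wait must look independent. The first part prevents a run confined to one region of the state space from passing for a mixed one.

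Put
$$\eta=\delta\gamma^2/48,\qquad r_k=\big\lceil18\eta^{-2}\log\big(48(k+1)^2/\delta\big)\big\rceil .$$
An *$n$-wait* is a wait of independent length, uniform on $\{0,\dots,n-1\}$.

**Algorithm D.** (A $\delta$-stationarity time)

1. Let $k\leftarrow0$.
2. Let $n\leftarrow2^k\ell$ and perform $r_k$ trials. In each, make an $n$-wait, read a window $u$, and toss a fair coin. On tails make another $n$-wait. Then read a window $v$.
3. Let $\hat H_0(u,v)$ be $2/r_k$ times the number of heads trials with windows $u,v$. Define $\hat H_1$ likewise from the tails trials. Let $\hat p$ be the empirical distribution of $u$ over all trials.
4. If $\mathrm{sv}_s(\hat H_0)\ge\gamma/2$ and $|\hat H_1-\hat pq^{\mathsf T}|\le2\eta$ for some vector $q$, make an $n$-wait and stop; else let $k\leftarrow k+1$ and return to 2.

## 6. FURTHER DISCUSSION

In [3], the decisive prior information concerns the tail of the cycle length. For hidden models of finite order it concerns what the output reveals:

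- A mixing bound and the order do not suffice (Theorems 2.1 and 2.2).
- A visibility bound and the order suffice (Theorem 3.1).
- A visibility bound and a mixing bound suffice (Corollary 3.2).

A visibility bound alone does not suffice. Fix $\eta=\frac12$ in (2.1), let $\lambda\downarrow0$, and add the one-state model whose symbols are i.i.d. with mean $\frac12$. All these models have visibility at least $1/16$. On the one-state model, a rule stops by some time $n$ with probability at least $0.9$. On (2.1), started at $1$, it then stops in state $1$ with probability at least $0.9(1-\lambda/2)^n$. This exceeds $\frac12$ for small $\lambda$.

The dependence on $\tau$ in Theorem 3.1 is optimal, model by model, up to the iterated logarithm. Indeed, for any stationarity detection time and any $f\in V$ with $\|f\|\le1$,
$$\sum_{t<n}\big(K^tf(x)-\pi f\big)=\mathbb E_x\sum_{t<n}\big(f(X_t)-f(X_{T+t})\big)\le2\,\mathbb E_xT .$$
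Hence $\sup_x\mathbb E_xT\ge\tau/2$.

By alternately running $T$ and recording a block of fixed length, one obtains i.i.d. blocks with exactly the stationary law from a single run. Finite-sample methods for independent data then apply to steady-state output without approximation.

Three questions remain open here: whether the iterated logarithm can be removed, what the best power of $1/\gamma$ is, and what replaces visibility for models of infinite order.

## 7. EXAMPLES

*Example 7.1* (A chain observed with errors). Let $\mathscr N$ be any class of irreducible chains on $s$ states with $K(i,i)\ge\frac34$. Suppose state $j$ is reported as $a$ with probability $B(j,a)$, where the square matrix $B$ is fixed, $B(j,j)\ge\frac34$, and all entries are at least some $\beta>0$. Then
$$\mathscr N\text{ is a uniformity class}\iff\inf_{K\in\mathscr N}\min_i\pi_K(i)>0 .$$

For sufficiency take $\ell=1$, so that $H=B^{\mathsf T}\mathrm{diag}(\pi)KB$. The absolute row sums of $K^{-1}$ and $B^{-1}$ are at most $2$, which gives $\mathrm{sv}_s(H)\ge\min_i\pi(i)/(8s)$. Theorem 3.1 applies, and its rule does not use $B$.

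For necessity, take a word $w$ with $t(w)>0$. Started at $i$, the chain may stay there and emit $w$. Therefore $\pi(i)=\mathbb P_i(X_T=i)\ge t(w)(3\beta/4)^{|w|}$.

When the state is seen without error, no such condition is needed [3, Theorem 3.1 and Remark 3.1]. Arbitrarily rare errors of this kind thus change the answer.

*Example 7.2* (One bit of a queue). Let $X$ be a birth-death chain on $\{0,\dots,s-1\}$, whose unknown state-dependent up and down probabilities are at least a known $\beta>0$. The observer sees only whether $X_n=0$, for $n\ge0$. Code this as $Y_{n+1}=(I(X_n=0),I(X_{n+1}=0))$, and take $\ell=s$.

For $k<s$, the probability from $x$ of first visiting $0$ at time $k$ vanishes for $x>k$ and is positive for $x=k$. So $O$ has rank $s$. Similarly, if the last visit to $0$ was $k$ steps ago, the present state is at most $k$, and it equals $k$ with positive probability. So $P_\pi$ has rank $s$.

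By compactness the visibility is bounded below over the class. An observer who sees only whether the server is idle can therefore stop the queue with its length exactly in equilibrium.

*Example 7.3* (A continuous state space). Let $S=[0,1]$ and $K(x,dy)=\sum_{i=1}^sf_i(x)\mu_i(dy)$, with unknown bounded functions $f_i$ and unknown finite measures $\mu_i$. Let $Y_n$ be the cell of a fixed finite partition that contains $X_n$. Then $V$ lies in the span of the $f_i$, and it equals that span if $H$ has rank $s$.

If $\tau<\infty$ and $\mathrm{sv}_s(H)\ge\gamma$, Theorem 3.1 gives $\mathbb E_xf_i(X_T)=\pi f_i$ for all $i$. Hence $X_{T+1}$ has distribution $\pi$ in the ordinary sense. The $\mu_i$ may be atomless or singular, and no smoothness is required.

## 8. APPENDIX: PROOFS

PROOF OF PROPOSITION 2.1. The functions $M_v1$ are nonnegative and sum to $1$, so $\|Oy\|\le\max_v|y_v|\le|y|$. Also $\sum_u|\alpha_uf|\le\|f\|$. It follows that row $u$ of $PFO$ has absolute sum at most $\alpha_u(S)\|F\|$, whence $|PFO|\le\|F\|$.

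For any choice of signs, $\sum_{u,v}\pm M_uM_v1$ lies in the unit ball of $V$. So the absolute sum of the entries of $H_\mu-H$ is at most $\|\mu-\pi\|$. This proves (a).

If $PO$ has rank $s$, then $P$ is injective and $O$ is surjective. Cancelling them from the ends of $PO(PO)^+PO=PO$ gives (b). □

PROOF OF THEOREM 2.1. Let $\pi$ be uniform and let $\psi$ be the row vector $\psi(i)=i/2$. The two point masses are $\pi\pm\psi$, and
$$\pi M_a=\tfrac12\pi,\qquad\psi M_a=\tfrac a8\pi+\tfrac\rho2\psi .$$
The stationary output law $\mathbb P_*$ is therefore that of independent fair signs. The laws from the two initial states have densities $1\pm\frac14\sum_{k\ge1}\rho^{k-1}Y_k$ with respect to it.

Suppose $T$ exists. Then $Y_{T+m}$ has mean zero under both laws, so $\sum_k\rho^{k-1}\mathbb E_*[Y_{T+m}Y_k]=0$ for all $\rho\in(0,\frac12)$. Hence $\mathbb E_*[Y_{T+m}Y_k]=0$ for all $k,m\ge1$. Choose $n$ with $\mathbb P_*(T=n)>0$. Taking $k=n+m$ gives
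$$0=\mathbb P_*(T=n)+\sum_{j\ne n}\mathbb E_*\big[I(T=j)\,Y_{j+m}Y_{n+m}\big].$$
For $j\neq n$, the variables $Y_{j+m}Y_{n+m}$, $m\ge1$, are orthonormal. By Bessel's inequality, each term of the sum tends to zero as $m\to\infty$. The $j$th term is bounded by $\mathbb P_*(T=j)$, so the sum tends to zero as well. This is a contradiction. □

PROOF OF THEOREM 2.2. Write $\rho=1-\lambda$. Then $H(u,v)=(1+\rho\eta^2uv)/4$, with singular values $1/2$ and $\rho\eta^2/2$. The order is $2$, so a stationarity detection time makes $X_T$ uniform from either state. Take $X_0$ uniform. Then $\mathbb EX_0X_T=0$.

Let $w$ be a word of length $n$ and probability $P(w)$. Given this output, $(X_0,X_n)$ has joint distribution $M_w/(2P(w))$. The covariance of two signs is four times the determinant of their joint distribution. Since $\det M_a=\rho(1-\eta^2)/4$ and $P(w)\le((1+\eta)/2)^n$,
$$\mathrm{Cov}(X_0,X_n\mid w)=\frac{\det M_w}{P(w)^2}\ge\theta^n,\qquad\theta=\rho\,\frac{1-\eta}{1+\eta}.$$

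The conditional means $m_k=\mathbb E[X_k\mid w_1\cdots w_k]$ satisfy $m_0=0$ and
$$m_{k+1}=\frac{\rho m_k+\eta w_{k+1}}{1+\rho\eta m_kw_{k+1}}.$$
This is the addition formula for $\tanh$, so $|m_{k+1}|\le\rho|m_k|+\eta$ and $|m_n|\le\eta/\lambda$. By reversibility, $|\mathbb E[X_0\mid w]|\le\eta/\lambda$ too. Summing over the words at which $T$ stops gives
$$\mathbb E\theta^T\le\eta^2/\lambda^2.\tag{8.1}$$

The right side is at most $\eta$, so Jensen's inequality yields $\mathbb ET\ge\log(1/\eta)/\log(1/\theta)$. Now $\log(1/\theta)\le2\lambda+3\eta\le4\lambda$ and $1/\gamma\le4\eta^{-2}\le\eta^{-3}$. This proves (a).

For (b), a common rule has $t(w)>0$ for some word $w$, of length $n$ say. The left side of (8.1) is then at least $t(w)(3/8)^n(3/10)^n$ for all $\eta\le\frac14$. The right side tends to zero with $\eta$. □

PROOF OF THEOREM 2.3. The minors of $H$ are rational functions of the parameters. A deterministic cycle that emits a distinguished symbol at just one state has $\operatorname{rank}H=d$. So some minor of size $d$ is not identically zero, and the models of smaller rank form a null set.

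Suppose a rule is valid on an open set of positive models containing the given one. At every model of rank $d$ we have, as matrices,
$$\sum_wt(w)M_w=\Pi.\tag{8.2}$$
The entries on the left are lower semicontinuous in the parameters and the row sums equal one, so the entries are continuous. By density, (8.2) holds on the whole open set.

Return to the given model. The spaces spanned by $\{M_v1:|v|=k\}$ increase with $k$, and remain constant once two successive ones agree. The same holds for the spaces spanned by $\{\pi M_u:|u|=k\}$. Both sequences have thus stabilized by $k=d$. Since $\operatorname{rank}H<d$, one of the limits is a proper subspace.

In the first case, let $Q$ be a projection with kernel $V$. In the second, $\{f:\pi M_wf=0\text{ for all }w\}$ is a nonzero invariant subspace that does not contain $1$. Let $Q$ project onto it along a complement containing $1$. In either case $Q\ne0$, $Q1=0$, and the kernel or the range of $Q$ is invariant under all $M_a$.

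For $(x,y)$ near $(1,0)$, the matrices
$$M_a'=M_a+(x-1)QM_aQ+yQ$$
form a model in the open set, and they have the same invariant subspace. Consequently
$$QM'_wQ=\prod_j\big(xQM_{w_j}Q+yQ\big),$$
where the empty product is $Q$.

Put $F_n(x,y)=\sum_{|w|=n}t(w)QM'_wQ$, a homogeneous polynomial of degree $n$. By (8.2) and $Q1=0$, we have $\sum_nF_n(x,y)=0$ near $(1,0)$. By homogeneity, the power series $\sum_n\zeta^nF_n(x,y)$ converges and vanishes for $\zeta$ in an interval around $1$. Each $F_n$ therefore vanishes near $(1,0)$, and hence identically. But $F_n(0,1)=\sum_{|w|=n}t(w)Q$. So all $t(w)$ are zero and the rule never stops, a contradiction. □

PROOF OF LEMMA 3.1. We use Theorem 1 of Huber [11], with his $\epsilon=\frac12$. For $a>1$ it provides an algorithm that turns coins of unknown bias $q\in[0,1/(2a)]$ into one coin of bias $aq$, using at most $19a$ tosses on average. This algorithm outputs $1$ only after seeing a head, since otherwise it could output $1$ when $q=0$.

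Let $\bar Z$ be the mean of a batch of $n=\lceil4/\eta^2\rceil$ copies. Write $\bar Z=Z_0+W$, where $Z_0$ is the point of $\mathcal C$ nearest to $\bar Z$. Then $|W|\le|\bar Z-\mathbb EZ|\le2$ and $\mathbb E|W|\le n^{-1/2}\le\eta/2$.

A batch yields a coin that shows heads with conditional probability $|W|/2$. Its bias is $q=\mathbb E|W|/2\le\eta/4$. Run Huber's algorithm on such coins with $a=2/\eta$. If it outputs $0$, put $W'=0$. Otherwise put $W'=\eta W/|W|$, using the batch of the first head.

Given all the tosses, that batch has the law of a batch conditioned on heads. For $q>0$ it follows that
$$\mathbb EW'=\frac{2q}\eta\cdot\eta\cdot\frac{\mathbb EW/2}{q}=\mathbb EW,$$
and for $q=0$ both means vanish.

Take $Z'=Z_0+W'$, with $Z_0$ from one further batch. It has mean $\mathbb EZ$ and lies within $\eta$ of $\mathcal C$. The expected number of copies is at most $n(1+38/\eta)\le195\eta^{-3}$. □

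PROOF OF LEMMA 3.2. In this proof write $H=\mathbb EZ$, and put
$$B=H^{\mathsf T}H,\qquad m=\lceil16/\gamma^2\rceil,\qquad Q=I-(I-B)^m,\qquad E=Q(I-Q).$$
The matrix $Q$ vanishes on the kernel of $B$, and its other eigenvalues lie in $[1-e^{-4},1]$. Hence $|E|_{\rm op}\le e^{-4}<1/32$.

The Catalan numbers $c_k\le4^k$ have generating function $2/(1+\sqrt{1-4x})$. At $x=q(1-q)$ with $\frac12<q\le1$, this equals $1/q$. The singular value decomposition of $H$ now gives
$$H^+=\sum_{k\ge0}c_kE^kW,\qquad\text{where }W=\sum_{j<m}(I-B)^jH^{\mathsf T}=QH^+.\tag{8.3}$$

*Estimating $B$.* For independent copies $Z_1,Z_2$, the matrix $Z_1^{\mathsf T}Z_2$ has norm at most $1$ and mean $B$. Apply Lemma 3.1 with $\eta=1/m$ and with $\mathcal C$ the symmetric positive semidefinite matrices of norm at most $1$. This gives an unbiased $\hat B$ with $|\hat B|\le2$ and $|I-\hat B|_{\rm op}\le1+1/m$.

*Estimating $W$.* With independent copies put $F_j=(I-\hat B_1)\cdots(I-\hat B_j)$. Then $|F_j|_{\rm op}\le3$ for $j\le m$. With a fresh $Z$, the matrix $\hat W=\sum_{j<m}F_jZ^{\mathsf T}$ has mean $W$ and $|\hat W|_{\rm op}\le3m$.

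*Estimating $E$.* Since $I-F_m=\sum_{j<m}F_j\hat B_{j+1}$, we have $|I-F_m|\le6m$. If $F'_m$ is an independent copy of $F_m$, then $(I-F_m)F'_m$ has mean $E$ and norm at most $18m$. Divide it by $18m$, apply Lemma 3.1 with $\eta=1/(576m)$ and $\mathcal C$ the spectral-norm ball of radius $\eta$, and multiply back. This gives an unbiased $\hat E$ with $|\hat E|_{\rm op}\le1/16$.

Finally, let $\mathbb P(J=k)=2^{-k-1}$ and, with independent factors, put
$$\hat N=2^{J+1}c_J\,\hat E_1\cdots\hat E_J\,\hat W.$$
Then $|\hat N|_{\rm op}\le6m$, and $\mathbb E\hat N=H^+$ by (8.3). By Wald's identity, $\hat B$, $\hat W$ and $\hat E$ use on average $O(m^3)$, $O(m^4)$ and $O(m^7)$ copies of $Z$. Since $\mathbb EJ=1$, the total is $O(\gamma^{-14})$. □

PROOF OF THEOREM 3.2. Note that $\delta\le\gamma/2$.

*Step 1: the measure $\nu$.* Let $\mathcal B$ be the compact convex set of functionals $\nu$ on $V$ with $\nu1=1$ and $\|\nu-\pi\|\le\delta$. For $\nu\in\mathcal B$ put $a=(\nu-\pi)OH^+$. By Proposition 2.1, $|a|\le\delta/\gamma\le1$ and $\nu-\pi=aP_\pi$. So $\nu$ is represented by the probability measure $\sum_u(1+a_u)\pi M_u$.

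It follows that $\|\nu G^4-\pi\|\le\delta$. Also $\|\nu K^\ell-\pi\|=\|(\nu-\pi)K^\ell\|\le\delta$. The right side of (3.2) therefore maps $\mathcal B$ continuously into itself, and has a fixed point $\nu$. If $\pi G=\pi$, we take $\nu=\pi$.

*Step 2: algebra.* The matrix $H_\nu$ has rank at most $s$, and $|H_\nu-H|\le\gamma/2$. Its rank is thus exactly $s$, and its nonzero singular values are at least $\gamma/2$. So $ONP_\nu=I$. Since $\|D\|\le2\delta$, we also have $|\Delta|\le2\delta$. The hypotheses of Lemmas 3.1 and 3.2 are therefore met.

From $ONP_\nu=I$ we get $\Gamma P_\nu=NP_\nu D^4$, which proves (3.3). Since $D1=0$, we have $D^2=DG$. Hence
$$\Gamma P_\nu1=0,\qquad O\Gamma P_\nu=D^4=G^4-1\nu G^4.\tag{8.4}$$

*Step 3: one level of the recursion.* For the analysis only, let $R_0$ be the instantaneous operation that replaces the hidden state by an independent draw from $\nu$. Let $R_{k+1}$ be Algorithm A with every inner run of $R$ replaced by $R_k$.

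Under $R_1$, the experiments are independent and have the means stated in Section 3. Given the window $v$ of step 2, the passes through steps 3–5 are i.i.d. In each pass, $\hat\Gamma$ has mean $\Gamma$ and is independent of step 4. So for $f\in V$, one pass satisfies
$$\mathbb E\big[f(X_{\rm end});\text{ stop}\mid v\big]=\tfrac12\big(\nu K^\ell f-c\,(\Gamma P_\nu f)(v)\big).$$
Taking $f=1$ and using (8.4) shows that a pass stops with probability $\frac12$. Summing over passes thus doubles the right side.

From $x$, the window $v$ has probability $M_v1(x)$. By (8.4) and (3.2),
$$\begin{aligned}\mathbb E_xf(X_{\rm end})&=(1-p)G^4f(x)+p\,\nu K^\ell f-(1-p)(O\Gamma P_\nu f)(x)\\&=(1-p)\nu G^4f+p\,\nu K^\ell f=\nu f .\end{aligned}$$
So $R_1$ has kernel $1\nu$.

A pass uses five copies of $\hat N$, four copies of $\hat\Delta$, and the call in step 4. Its expected number of inner calls is at most
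$$5\kappa+4\cdot3\cdot200\,\delta^{-3}+1\le2406\,\delta^{-3}.$$
The expected number $b$ of inner calls made by $R_1$ therefore satisfies
$$b\le2p\cdot2406\,\delta^{-3}=512\cdot2406\,\kappa^5\delta<\tfrac1{10}.$$

*Step 4: finitely many levels.* Suppose $R_k$ is a.s. finite with kernel $1\nu$. Algorithm A ignores the output produced during its inner calls. It uses only the segments of output before, between and after them.

Take a bounded function of one segment and of the random numbers used in it, and multiply by $f(X)$ evaluated at the end of the segment, where $f\in V$. The expectation of this product belongs to $V$ as a function of the state at the start of the segment. Conditionally on everything before the preceding inner call, it is therefore the same whether that call is $R_k$ or $R_0$.

By successive conditioning, the segments of $R_{k+1}$ have the same joint law as those of $R_1$, and the terminal expectation of $f$ is also the same. So $R_{k+1}$ is a.s. finite, has kernel $1\nu$, and makes $b$ inner calls on average. By induction this holds for all $k$.

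*Step 5: the full recursion.* Whether an inner call is made is decided before it starts. By induction, $R_k$ therefore uses $R_0$ at most $10^{-k}$ times on average, from any initial state.

Run $R$ and $R_k$ with the same randomness. They coincide unless $R_k$ uses $R_0$, which has probability at most $10^{-k}$. Letting $k\to\infty$ shows that $R$ is a.s. finite and has kernel $1\nu$.

Let $T_k$ be the supremum over $x$ of the expected duration of $R_k$. Each segment that follows an inner call contains at most two windows and one run of $\sigma$. Hence $T_0=0$ and
$$T_{k+1}\le4L+p\ell+\tfrac1{10}(2\ell+L+T_k).$$
As $p\le\frac1{10}$, this gives $T_k\le(4.1L+0.3\ell)/0.9\le5L+\ell$. The events on which $R$ makes no call at depth $k$ increase to an event of probability one. Monotone convergence gives the same bound for $R$. □

PROOF OF COROLLARY 3.2. The minorization gives the standard bound $\|K^n-\Pi\|\le2(1-\lambda)^{\lfloor n/m\rfloor}$. Apply Theorem 3.2 to the deterministic rule $\sigma=m\lceil\lambda^{-1}\log(2/\delta)\rceil$. By (3.1), $\log(2/\delta)\le C\log(2/\gamma)$. □

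PROOF OF THEOREM 4.1. Each repetition in Algorithm B begins with $R$. So the recorded durations are i.i.d. with the law of $\sigma$ under $\mathbb P_\mu$, and are independent of the past. In E2′ and E3′, the next run of $R$ makes the subsequent output independent of $t$. Successive experiments are thus independent and have the stated means.

We first bound $\|\bar G-\Pi\|$. If $g\in V$ is nonnegative, then $g=ONP_\nu g$ gives
$$\|g\|\le\frac2\gamma\,|P_\nu g|\le\frac2\gamma\sum_u\nu M_ug=\frac2\gamma\,\mu g.$$
For fixed $m$, this applies to $g(x)=\mathbb P_x(\sigma>m)$. A fresh duration exceeds the maximum of $r$ independent copies with probability at most $1/(r+1)$. Averaging over the value of $m$ in Algorithm B,
$$\mathbb E\,\mathbb P_x(\sigma>m)\le\frac{2}{\gamma(r+1)}\le\delta.\tag{8.5}$$

Let $f\in V$ with $\|f\|\le1$. The averages of $f(X_t)$ over $[0,n)$ and over $[\sigma,\sigma+n)$ differ by at most $2\min(\sigma/n,1)$. Since $m/n\le\delta$,
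$$|U_nf(x)-GU_nf(x)|\le2\delta+2\,\mathbb P_x(\sigma>m).$$
Also $|GU_nf(x)-\pi f|\le\delta$. Since $\bar G=\mathbb EU_n$, (8.5) yields $\|\bar G-\Pi\|\le5\delta$. Consequently $|\bar\Delta|\le10\delta$ and $|zO|\le\|z\|\le6\delta$, as claimed in Section 4.

The vector $\hat a$ has mean $a=\sum_{k\ge0}zON(\bar\Delta N)^k$. Use $ONP_\nu=I$, and note that $\bar D$ and $\bar G$ act alike on functionals of total mass zero. This gives
$$aP_\nu=\sum_{k\ge0}z\bar D^k=\sum_{k\ge0}\big(\mu\bar G^{k+1}-\mu\bar G^k\big)=\pi-\mu .$$
The last equality holds because $\pi\bar G=\pi$, so that $\bar G^k-\Pi=(\bar G-\Pi)^k\to0$.

One pass through Algorithm C therefore satisfies, conditionally on the past,
$$\mathbb E\big[f(X_{\rm end});\text{ stop}\big]=\tfrac12(\mu f+aP_\nu f)=\tfrac12\pi f,\qquad f\in V.$$
Each pass stops with probability $\frac12$, and $T$ has kernel $\Pi$.

The expected number of experiments is $O(\kappa+\delta^{-3})$. Each contains $O(r)$ windows and runs of $R$ or $\sigma$, each of conditional expected length at most $5L+\ell$. Each also contains at most one wait, of mean at most $(rL+1)/\delta$. Since $\kappa$, $1/\delta$ and $r$ are bounded by powers of $2/\gamma$, the bound on $\mathbb E_xT$ follows. □

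PROOF OF THEOREM 5.1. We use Theorem 3.5 of Pinelis [19]. For $r$ martingale differences in a Hilbert space, each of norm at most $3$, it shows that their average has norm exceeding $\eta$ with probability at most $2e^{-r\eta^2/18}$.

Consider stage $k$. In trial $i$, let $u_i$ be the first window and $\xi_i$ the hidden state at its end. Define
$$(\hat Pf)(u)=\frac1{r_k}\sum_iI(u_i=u)f(\xi_i).$$
This map is not observed. It has the form required in Proposition 2.1, and $\hat P1=\hat p$.

Conditioning each trial on the past up to the end of its first window shows that $\hat H_0-\hat PO$ and $\hat H_1-\hat PU_nO$ are averages of martingale differences of norm at most $3$. Conditioning instead on the past at the start of each trial shows the same for $\hat H_0-\bar H$. Here $\bar H$ is an average of matrices $H_{U_n(x,\cdot)}$, so $|\bar H-H|\le\tau/n$.

Call the stage *accurate* if these three averages have norm at most $\eta$. Given the past, stage $k$ is inaccurate with probability at most $\delta/(8(k+1)^2)$. These probabilities sum to less than $\delta/4$.

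*An accurate stage that passes certifies mixing.* In such a stage,
$$\mathrm{sv}_s(\hat PO)\ge\gamma/2-\eta\ge\gamma/4,\qquad|\hat PU_nO-\hat pq^{\mathsf T}|\le3\eta .$$
Let $f\in V$ with $\|f\|\le1$. Then $f=Oy$, where $y=H^+P_\pi f$ and $|y|\le1/\gamma$. Proposition 2.1(b), applied to $\hat P$, gives
$$U_nf-(q^{\mathsf T}y)1=O(\hat PO)^+\big(\hat PU_nO-\hat pq^{\mathsf T}\big)y .$$
The right side has norm at most $12\eta/\gamma^2=\delta/4$. So $U_nf$ is within $\delta/4$ of a constant. Since $\pi U_nf=\pi f$, it follows that $\|U_n-\Pi\|\le\delta/2$.

The rule ends with a fresh $n$-wait. Provided that it terminates, its kernel therefore satisfies $\|G-\Pi\|\le\delta/2+2\cdot\delta/4=\delta$.

*An accurate stage with $n\ge\tau/\eta$ passes.* Here $|\hat H_0-H|\le2\eta\le\gamma/2$, so the first test is met. With $q^{\mathsf T}=\pi O$,
$$|\hat H_1-\hat pq^{\mathsf T}|\le\eta+|\hat P(U_n-\Pi)O|\le2\eta,$$
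so the second is met too.

*Run length.* Let $k_0$ be the least $k\ge0$ with $2^k\ell\ge\tau/\eta$. Stage $k_0+j$ is reached with probability at most $8^{-j}$, so the rule terminates a.s. Stage $k$, including a possible final wait, takes at most $5r_k2^k\ell$ steps. Since $r_{k_0+j}\le C(1+j)r_{k_0}$,
$$\mathbb E_x\sigma\le C\,r_{k_0}2^{k_0}\ell\le C\,r_{k_0}(\ell+2\tau/\eta).$$
Substituting $k_0\le\log_2(2+2\tau/\eta)$ into the definition of $r_k$ gives the stated bound. □

PROOF OF THEOREM 3.1 AND COROLLARY 3.1. Take $\delta$ from (3.1), obtain $\sigma$ from Theorem 5.1, and apply Theorem 4.1. Since $1/\delta$ is bounded by a power of $2/\gamma$, Theorem 3.1 follows.

In the corollary, necessity is Theorem 2.3. If $H$ has rank $d$, then by continuity $\mathrm{sv}_d(H)$ is at least some $\gamma>0$ on a neighborhood consisting of positive models. Every model there has order $d$, so the neighborhood is contained in $\mathscr H(d,d,\gamma)$. □
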